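# A SHORT CONVERGENCE PROOF FOR THE SEQUENTIAL CONVEX PROGRAM METHOD FOR DC PROGRAMS WITH JOINT CHANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Gu, Zhang and Zhang approximate a DC (difference of convex) program with joint chance constraints over a compact convex set by a DC program $(P_\varepsilon)$. Their main theorem says that, under regularity assumptions and a constraint qualification, the cluster points of a sequential convex program method are stationary for $(P_\varepsilon)$, in the DC sense, when $\varepsilon$ is small. We give a short proof. A reflection inequality removes the subgradients from the subproblems, after which continuity and one separation in the plane produce the multipliers. No error bound, set convergence, Slater point or strict convexity is used. We also observe that the original constraint qualification fails at every feasible point. We therefore prove the theorem under a rescaled qualification as well, and show that this one can be satisfied.

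## 1. Introduction

This paper concerns the problem

$$
\text{(JCCDCP)}\qquad
\begin{aligned}
\text{minimize}\quad & f(x):=f_1(x)-f_2(x)\\
\text{subject to}\quad & \Pr\{c_1(x,\xi)\le 0,\dots,c_m(x,\xi)\le 0\}\ge\alpha,\\
& x\in\mathcal X .
\end{aligned}
$$

Here $\mathcal X\subset\mathbb R^n$ is compact and convex, $\xi$ is a random vector, and $0<\alpha<1$. The functions $f_1$, $f_2$ and $c_i(\cdot,\xi)$ are finite and convex on $\mathbb R^n$.

Hong, Yang and Zhang [3] replaced the chance constraint by a DC constraint with a parameter $\varepsilon>0$, and solved the resulting problem $(P_\varepsilon)$ by repeatedly linearizing the concave part. Xiao, Gu, Zhang and Zhang [12] extended the method to DC objectives and nonsmooth constraint functions. Their main result [12, Theorem 3.5] states that, under their assumptions and for small $\varepsilon$, the iterates are feasible, the objective values are monotone, and all cluster points are stationary. The proof uses an error bound of Klatte and Li [4], a covering argument, convergence of the feasible sets of the subproblems, and epi-convergence.

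The most direct earlier proof we know for this algorithm, at fixed $\varepsilon$, is that of Lu [5, Theorem 3.4 and Proposition 3.5]. It has four steps:

1. Extract convergent subsequences of the chosen subgradients, to define a limiting subproblem.
2. Derive a Slater point of that subproblem from a constraint qualification.
3. Approximate each of its feasible points by feasible points of the actual subproblems, using Robinson's error bound.
4. Pass to the limit and apply the convex multiplier rule.

One can replace the error bound by a move towards the Slater point, but all four steps remain.

Our proof omits the first three. It rests on the inequality

$$
-\langle s,x-y\rangle\le h(2y-x)-h(y),\qquad s\in\partial h(y), \tag{1}
$$

which is the subgradient inequality for a convex function $h$ at the reflected point $2y-x$. The right side does not contain $s$ and is continuous in $y$. We can therefore examine a cluster point by looking at a single nearby iterate, without ever forming a limiting subproblem. This is done in Lemma 3.2.

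One hypothesis needs care. The constraint qualification [12, Assumption 3.2] cannot hold when the problem is feasible (Remark 2), so the original theorem is vacuous if read literally. Our proof does not exploit this. Theorem 3.5 covers both the original qualification and a satisfiable version rescaled by $1/t$, and Lemma 3.2 needs neither.

Section 2 fixes the notation and assumptions. Section 3 contains the algorithm and the proof. Section 4 gives an example, and Section 5 concludes.

## 2. Approximation of JCCDCP

### 2.1. DC approximation

Following [12], put $c(x,\xi)=\max_i c_i(x,\xi)$ and

$$
F(t,x)=\Pr\{c(x,\xi)\le t\},\qquad p(x)=1-F(0,x),
$$

$$
g_1(x,t)=\mathbb E[t+c(x,\xi)]_+,\qquad g_2(x)=g_1(x,0).
$$

The feasible set of JCCDCP is $\Omega_0=\{x\in\mathcal X:p(x)\le1-\alpha\}$. The functions $g_1(\cdot,t)$ and $g_2$ are convex, and

$$
0\le g_2\le g_1(\cdot,t)\le g_2+t\qquad(t\ge0). \tag{2}
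$$

**Assumption 2.1.** The function $g_2$ is finite on an open set $\mathcal O\supset\mathcal X$.

**Assumption 2.2.** For some $\delta>0$, the function $F$ is continuous on $(-\delta,\delta)\times\mathcal O$.

Both hold in the setting of [12]. There $g_2$ is finite at the starting point of the algorithm, and the Lipschitz condition [12, Assumption 2.2] makes it finite on $\mathcal O$. Our Assumption 2.2 is [12, Assumption 2.3].

For $t>0$ we have $1_{\{z>0\}}\le t^{-1}([z+t]_+-[z]_+)\le 1_{\{z>-t\}}$. Taking expectations with $z=c(x,\xi)$ gives

$$
1-F(0,x)\le\frac{g_1(x,t)-g_2(x)}{t}\le 1-F(-t,x)\qquad(x\in\mathcal O). \tag{3}
$$

### 2.2. ε-approximation

Let $g(x,\varepsilon)=g_1(x,\varepsilon)-g_2(x)-\varepsilon(1-\alpha)$. The approximating problem is

$$
(P_\varepsilon)\qquad \text{minimize } f(x)\quad\text{over}\quad \Omega(\varepsilon):=\{x\in\mathcal X: g(x,\varepsilon)\le0\}.
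$$

We write $\partial$ for the convex subdifferential in $x$, and $N_{\mathcal X}$ for the normal cone, which is empty outside $\mathcal X$. A point $x\in\Omega(\varepsilon)$ is a *Fritz John point* if there are $\mu,\lambda\ge0$, not both zero, with $\lambda g(x,\varepsilon)=0$ and

$$
0\in\mu[\partial f_1(x)-\partial f_2(x)]+\lambda[\partial g_1(x,\varepsilon)-\partial g_2(x)]+N_{\mathcal X}(x). \tag{4}
$$

It is *stationary* if one can take $\mu=1$.

This is stationarity in the DC sense, and it is the condition reached in the last display of the proof of [12, Theorem 3.5]. If $f_2$ and $g_2$ are differentiable on $\mathcal O$, it is the KKT condition with Clarke subdifferentials. Section 4.2 shows that the two notions can differ otherwise.

We use only the following textbook facts from [7].

- **(F1)** A convex function that is finite on an open set is continuous and has subgradients there (Theorems 10.1 and 23.4).
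- **(F2)** If a nonempty open convex set misses the origin, then some nonzero linear function is nonnegative on it (Theorem 11.2).
- **(F3)** Let $h_1,\dots,h_r$ be convex and finite on an open ball $U$ centred at $\bar x\in\mathcal X$, and let $a_j\ge0$. If $\bar x$ minimizes $\sum a_jh_j$ over $\mathcal X\cap U$, then $0\in\sum a_j\partial h_j(\bar x)+N_{\mathcal X}(\bar x)$ (Theorems 23.8 and 27.4).

## 3. Sequential convex program method for problem $(P_\varepsilon)$

The method of [12] is the following.

**Algorithm 1.**

**Step 0:** Take $x^0\in\Omega(\varepsilon)$ and $k=0$.

**Step 1:** If $x^k$ is stationary, stop.

**Step 2:** Pick any $v^k\in\partial f_2(x^k)$ and $w^k\in\partial g_2(x^k)$, and form

$$
\begin{aligned}
\varphi_k(x)&=f_1(x)-f_2(x^k)-\langle v^k,x-x^k\rangle,\\
\psi_k(x)&=g_1(x,\varepsilon)-g_2(x^k)-\langle w^k,x-x^k\rangle-\varepsilon(1-\alpha).
\end{aligned}
$$

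Let $x^{k+1}$ be any minimizer of $\varphi_k$ over $\{x\in\mathcal X:\psi_k(x)\le0\}$.

**Step 3:** Increase $k$ by one and return to Step 1.

**Remark 1.** The argument below is related to earlier work as follows.

- Lemma 3.1 is the usual descent argument [3, 5, 12].
- Obtaining Fritz John points by excluding a simultaneous strict improvement of objective and constraint is a classical idea from feasible direction methods [9]. It also underlies the improvement function algorithms for DC constraints [8, 10]. Analyses that linearize the constraint commonly use a Slater condition instead [1, 5, 6, 11].
- Finite convex functions $h_1,h_2$ share a subgradient at $y$ exactly when $y$ minimizes $h_1(x)+h_2(2y-x)$. This is the classical exactness criterion for infimal convolution; see [2]. The contribution here is to use such reflected sums as continuous upper bounds for all the subproblems. We have not found this use elsewhere.

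**Lemma 3.1.** *Under Assumption 2.1, for any $\varepsilon>0$ and $x^0\in\Omega(\varepsilon)$, Algorithm 1 is well defined, $\{x^k\}\subset\Omega(\varepsilon)$, and*

$$
f(x^{k+1})\le\varphi_k(x^{k+1})\le f(x^k). \tag{5}
$$

**Proof.** By convexity, $f\le\varphi_k$ and $g(\cdot,\varepsilon)\le\psi_k$ on $\mathcal X$, with equality at $x^k$. If $x^k\in\Omega(\varepsilon)$, the compact feasible set in Step 2 therefore contains $x^k$ and lies in $\Omega(\varepsilon)$. Hence $x^{k+1}$ exists, belongs to $\Omega(\varepsilon)$ and satisfies (5). Induction on $k$ gives the claim. $\square$

**Lemma 3.2.** *Under Assumption 2.1, for any $\varepsilon>0$, every cluster point $\bar x$ of an infinite sequence generated by Algorithm 1 is a Fritz John point of $(P_\varepsilon)$.*

**Proof.** By Lemma 3.1 and continuity, $\bar x\in\Omega(\varepsilon)$ and $f(x^k)\ge f(\bar x)$ for all $k$. Let $U\subset\mathcal O$ be an open ball centred at $\bar x$, and define

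$$
\begin{aligned}
A_y(x)&=f_1(x)+f_2(2y-x)-2f_2(y)-f(\bar x),\\
B_y(x)&=g_1(x,\varepsilon)+g_2(2y-x)-2g_2(y)-\varepsilon(1-\alpha).
\end{aligned}
$$

Both are convex in $x$. For fixed $x\in U$ we have $2\bar x-x\in U$, so both are finite and continuous in $y$ near $\bar x$.

*No $x\in\mathcal X\cap U$ has both $A_{\bar x}(x)<0$ and $B_{\bar x}(x)<0$.* Otherwise the same inequalities hold with $\bar x$ in the subscripts replaced by some nearby iterate $x^k$. Then (1) gives

$$
\psi_k(x)\le B_{x^k}(x)<0,\qquad \varphi_k(x)-f(\bar x)\le A_{x^k}(x)<0 .
$$

Thus $x$ is feasible in Step 2, and (5) yields $f(x^{k+1})\le\varphi_k(x)<f(\bar x)$, a contradiction.

Consequently the open convex set

$$
\{(a,b)\in\mathbb R^2: a>A_{\bar x}(x),\ b>B_{\bar x}(x)\ \text{for some }x\in\mathcal X\cap U\}
$$

misses the origin. By (F2), $\mu a+\lambda b\ge0$ on this set for some $(\mu,\lambda)\ne0$. Since $a$ and $b$ can be increased freely, $\mu,\lambda\ge0$. Letting them decrease to their bounds gives

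$$
\mu A_{\bar x}(x)+\lambda B_{\bar x}(x)\ge0\qquad(x\in\mathcal X\cap U).
$$

At $x=\bar x$ the left side equals $\lambda g(\bar x,\varepsilon)\le0$. Hence $\lambda g(\bar x,\varepsilon)=0$, and $\bar x$ minimizes the left side over $\mathcal X\cap U$. For convex $h$, the subdifferential of $x\mapsto h(2\bar x-x)$ at $\bar x$ is $-\partial h(\bar x)$. So (F3) gives (4) at $\bar x$. $\square$

It remains to exclude $\mu=0$, which is the only role of the constraint qualification. Put

$$
D(y,t)=\partial g_1(y,t)-\partial g_2(y)+N_{\mathcal X}(y).
$$

For sets $S(y,t)$, the outer limit $\limsup_{y\to x,\,t\downarrow0}S(y,t)$ consists of all limits of sequences $z^i\in S(y^i,t_i)$ with $y^i\to x$ and $t_i\downarrow0$.

**Assumption 3.3.** At least one of the following holds.

**(a)** For every $x\in\Omega_0$,

$$
0\notin\Big[\limsup_{y\to x,\ t\downarrow0}\partial g_1(y,t)\Big]-\partial g_2(x)+N_{\mathcal X}(x).
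$$

**(b)** For every $x\in\mathcal X$ with $p(x)=1-\alpha$,

$$
0\notin\limsup_{y\to x,\ t\downarrow0}\ t^{-1}D(y,t).
$$

Condition (a) is [12, Assumption 3.2], in the form in which it is applied in the proof of [12, Lemma 3.3]. Condition (b) is the rescaled version.

**Lemma 3.4.** *Under Assumptions 2.1, 2.2 and 3.3, there is $\varepsilon_0>0$ such that $0\notin D(y,\varepsilon)$ whenever $0<\varepsilon<\varepsilon_0$, $y\in\mathcal X$ and $g(y,\varepsilon)=0$.*

**Proof.** Otherwise, by compactness, there are $t_i\downarrow0$ and $y^i\to x$ in $\mathcal X$ with $g(y^i,t_i)=0$ and $0\in D(y^i,t_i)$. At $(y^i,t_i)$ the middle term of (3) equals $1-\alpha$, so Assumption 2.2 gives $p(x)=1-\alpha$. Since $0\in t_i^{-1}D(y^i,t_i)$, condition (b) fails.

To see that (a) fails too, choose $u^i\in\partial g_1(y^i,t_i)$ and $w^i\in\partial g_2(y^i)$ with $w^i-u^i\in N_{\mathcal X}(y^i)$. By (2), the functions $g_1(\cdot,t)$ with $0\le t\le1$ take values in a common interval $[0,M]$ on some ball of radius $2r$ about $x$. The subgradient inequality then gives $\|u^i\|,\|w^i\|\le M/r$ for large $i$. Along a subsequence, $(u^i,w^i)\to(u,w)$. The vector $u$ lies in the outer limit in (a). Taking limits in the defining inequalities gives $w\in\partial g_2(x)$ and $w-u\in N_{\mathcal X}(x)$. Hence (a) fails at $x\in\Omega_0$. $\square$

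We can now prove the convergence theorem.

**Theorem 3.5.** *Let Assumptions 2.1, 2.2 and 3.3 hold. There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every sequence generated by Algorithm 1 lies in $\Omega(\varepsilon)$ and has non-increasing objective values. Either it ends at a stationary point of $(P_\varepsilon)$, or it is infinite and all its cluster points are stationary points of $(P_\varepsilon)$.*

**Proof.** Take $\varepsilon_0$ from Lemma 3.4. By Lemma 3.1 and Step 1, only the claim about a cluster point $\bar x$ of an infinite sequence remains. Lemma 3.2 supplies multipliers $(\mu,\lambda)$ at $\bar x$. If $\mu=0$, then $\lambda>0$, so $g(\bar x,\varepsilon)=0$ and $0\in D(\bar x,\varepsilon)$. This contradicts Lemma 3.4. Thus $\mu>0$, and we divide (4) by $\mu$. $\square$

With (a), this contains [12, Theorem 3.5]. The word "non-decreasing" in that statement is a misprint, as its proof shows. We have not used the strict convexity of $g_2$, the differentiability of $f_1,f_2,c_i$, or the closure condition [12, Assumption 2.4].

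**Remark 2.** The requirement in (a) fails at every $x\in\mathcal X$. Take $t_i\downarrow0$ and $u^i\in\partial g_1(x,t_i)$. As in Lemma 3.4, a subsequence converges to some $u$. By (2), for all $z$,

$$
g_2(z)+t_i\ge g_1(z,t_i)\ge g_2(x)+\langle u^i,z-x\rangle .
$$

So $u\in\partial g_2(x)$, and $0=u-u+0$ lies in the set in (a).

The cause is a missing factor: $p$ is approximated by $(g_1-g_2)/t$, whereas $g_1-g_2$ tends to zero. Condition (b) restores this factor.

To interpret (b), suppose that $g_2$ is differentiable and that the sets $t^{-1}[\partial g_1(y,t)-\nabla g_2(y)]$ stay bounded as $y\to x$ and $t\downarrow0$. Their outer limit is the set $\partial p(x)$ of [12, Section 2.2]. Since $N_{\mathcal X}$ has closed graph, the requirement in (b) at $x$ then follows from the usual qualification $0\notin\partial p(x)+N_{\mathcal X}(x)$.

**Remark 3.** For any fixed $\varepsilon>0$, the proof shows that a cluster point $\bar x$ is stationary unless $g(\bar x,\varepsilon)=0$ and $0\in D(\bar x,\varepsilon)$. In that exceptional case, the constraint linearized at $\bar x$ with some $w\in\partial g_2(\bar x)$ has minimum value zero over $\mathcal X$.

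Stationarity therefore also follows if the linearized constraint has a Slater point for every $w\in\partial g_2(\bar x)$. This is a consequence that [12] draws from its qualification. Lu's result [5, Theorem 3.4] is finer in one respect: it needs a Slater point only for a limit of the subgradients actually chosen.

## 4. An example

### 4.1. The assumptions can be satisfied

Let $n=m=2$, $\alpha=1/2$ and $\mathcal X=[-3,3]\times[-1,1]$. Let $\xi$ be standard normal with distribution function $\Phi$, and take

$$
c_1(x,\xi)=x_1+x_2^2+x_2+\xi,\qquad c_2(x,\xi)=x_1+x_2^2-x_2+\xi .
$$

Put $h(x)=x_1+x_2^2+|x_2|$ and $\Psi(s)=\mathbb E[s+\xi]_+$, so that $\Psi'=\Phi$. Then

$$
F(t,x)=\Phi(t-h(x)),\qquad g_1(x,t)=\Psi(h(x)+t),\qquad \partial g_1(x,t)=\Phi(h(x)+t)\,\partial h(x).
$$

In particular, Assumptions 2.1 and 2.2 hold.

If $x\in\mathcal X$ and $p(x)=1/2$, then $h(x)=0$, so $x_1\in[-2,0]$. For $y\in\mathcal X$ near $x$, every vector in $N_{\mathcal X}(y)$ has first coordinate $0$, and every vector in $\partial h(y)$ has first coordinate $1$. Each element of $t^{-1}D(y,t)$ thus has first coordinate

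$$
\frac{\Phi(h(y)+t)-\Phi(h(y))}{t}\longrightarrow\Phi'(0)>0\qquad(y\to x,\ t\downarrow0).
$$

Hence Assumption 3.3(b) holds, although $g_2$ is not differentiable.

### 4.2. Clarke stationarity can fail

In the same example let $f_1(x)=-x_1-2x_2$ and $f_2=0$. For $0<\varepsilon\le1/2$, set

$$
x^0=(-\varepsilon/2,0),\qquad \beta=\Phi(\varepsilon/2)\in(1/2,2/3).
$$

Then $g(x^0,\varepsilon)=\int_{-\varepsilon/2}^{\varepsilon/2}\Phi(s)\,ds-\varepsilon/2=0$ and $\partial h(x^0)=\{1\}\times[-1,1]$. Since $0<4\beta-2<\beta$, we may take

$$
w^0=(1-\beta,0)\in\partial g_2(x^0),\qquad u=(\beta,4\beta-2)\in\partial g_1(x^0,\varepsilon).
$$

Every point $x$ that is feasible in Step 2 satisfies

$$
0\ge\psi_0(x)\ge\langle u-w^0,x-x^0\rangle=(2\beta-1)\,[f(x^0)-f(x)].
$$

So $x^0$ solves its own subproblem. It is stationary, with $\lambda=1/(2\beta-1)$.

However, the Clarke subdifferential of $g(\cdot,\varepsilon)$ at $x^0$ is $(2\beta-1)(\{1\}\times[-1,1])$. The cone it generates does not contain $-\nabla f=(1,2)$, and $x^0$ is interior to $\mathcal X$. Thus $x^0$ is not a Clarke KKT point. With a Clarke test in Step 1, the constant sequence $x^k=x^0$ would be an admissible run. The conclusion of Theorem 3.5 therefore cannot be strengthened to Clarke stationarity without a further assumption.

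## 5. Conclusions

Inequality (1) bounds every subproblem by convex functions that depend continuously on the current iterate and not on the chosen subgradients. When the expectations are finite near $\mathcal X$, this shows directly that all cluster points are Fritz John points, for every $\varepsilon>0$. Continuity of $F$ and the constraint qualification are needed only to make the objective multiplier positive for small $\varepsilon$. This proves the main theorem of [12], together with a version whose hypotheses can be met.
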